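# OPTIMUM PROBLEMS WITH NONCONVEX MEASURABLE SET-VALUED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Páles and Zeidan proved second-order necessary conditions, with integrable multipliers and an extra term in integral form, for problems with a constraint $g(t,z)\in Q(t)$ whose sets $Q(t)$ are convex and have interior points. We extend their theorem to closed nonconvex sets. The extra term becomes the integral of the lower generalized support function of the pointwise second-order tangent sets, and neither the multiplier nor the integrand is convexified. We assume either a nonconvex form of their regularity conditions or the exactness of an $L^r$ penalty; the latter allows sets without interior. The critical directions must obey two $L^r$ bounds, both of which hold in the original setting. An example shows that the bound on the tangent sets cannot be omitted. The main tool is a minimax theorem for the selections of a nonconvex measurable set-valued map.

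**Key words.** measurable set-valued maps, nonconvex constraints, second-order tangent sets, lower generalized support function, minimax theorem, second-order optimality conditions

**AMS subject classifications.** Primary, 90C48, 49K27; Secondary, 49J53, 49K15

## 1. Introduction

This paper deals with the problem

$$
(\mathcal P)\qquad \text{Minimize } F_0(z)\ \text{ subject to }\ 
\begin{cases}F_i(z)\le 0\ \ (i=1,\dots,p),\quad K(z)=0,\\ g(t,z)\in Q(t),\quad h(t,z)=0\quad\text{for a.e. } t\in\Omega .\end{cases}
$$

Here $Y,Z$ are Banach spaces, $\mathcal D\subset Z$ is open, $F_i:\mathcal D\to\mathbb R$, and $K:\mathcal D\to Y$. The measure space $(\Omega,\mathcal A,\mu)$ is complete and finite, and $Q$ is a measurable set-valued map with nonempty closed values in $\mathbb R^m$. Writing $L^r_m:=L^r(\Omega,\mathbb R^m)$, we assume that $G(z):=g(\cdot,z)\in L^\infty_m$ and $H(z):=h(\cdot,z)\in L^\infty_n$, and we put $E:=(H,K)$.

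Control problems with mixed constraints have this form. Complementarity, switching and cardinality constraints lead to sets $Q(t)$ that are not convex and often have no interior.

Kawasaki [13] and Cominetti [5] showed that second-order conditions for convex set constraints contain an extra term, the support function of a set of second-order variations. Páles and Zeidan [15] extended this to nonsmooth problems without a constraint qualification. In [16, Theorem 3.1] they treated $(\mathcal P)$ when the sets $Q(t)$ are convex and the set of bounded selections of $Q$ has interior points. Under the assumptions recalled in Remark 3.1, they proved that the multiplier $\varphi$ of the inclusion is integrable, and that the second derivative of the Lagrangian in a critical direction is at least

$$
2\int_\Omega\delta^*(\varphi(t)|\mathcal V(t))\,d\mu(t).\tag{1.1}
$$

Here $\delta^*$ is the support function and $\mathcal V(t)$ is the set of second-order admissible variations of $Q(t)$ in the sense of Dubovitskii and Milyutin [6].

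To discuss nonconvex sets we need some notation. For a closed set $S\subset\mathbb R^m$ and $v\in S$, the cone $\widehat N(v|S)$ of *regular normals* consists of all $\zeta$ with $\langle\zeta,w-v\rangle\le o(|w-v|)$ for $w\in S$. The *limiting normal cone* $N(v|S)$ consists of the limits of regular normals at points tending to $v$.

**DEFINITION.** *Let $Q,S\subset\mathbb R^m$ be closed, $x\in Q$, and $d\in\mathbb R^m$. The (inner)* second-order tangent set *is*

$$
T^2(x,d|Q):=\Big\{v\ \Big|\ \lim_{\varepsilon\to0+}\varepsilon^{-2}\operatorname{dist}(x+\varepsilon d+\varepsilon^2v,Q)=0\Big\}.
$$

*We call $Q$* parabolically derivable *at $(x,d)$ if this set is unchanged when $\lim$ is replaced by $\liminf$. The* lower generalized support function *of $S$ is*

$$
\hat\delta(\xi|S):=\liminf_{\zeta\to\xi}\ \inf\{\langle\zeta,v\rangle\mid v\in S,\ \zeta\in\widehat N(v|S)\},
$$

*where $\zeta=\xi$ is allowed and $\inf\emptyset=+\infty$.*

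The function $\hat\delta$ is due to Gfrerer, Ye and Zhou [10]. It equals $\delta^*$ when $S$ is convex. They used it, with the outer second-order tangent set, as the extra term for finite-dimensional nonconvex problems under directional metric subregularity; see [1], [2] for later work.

In infinite dimensions, Christof and Wachsmuth [4] express the extra term by an abstract curvature functional of the whole feasible set. Frankowska and Osmolovskii [9] give conditions in terms of pointwise second-order tangents for general closed sets that constrain the control alone.

For nonconvex mixed constraints, the difficulty is that approximate multipliers usually converge only weakly. This already matters at first order. On a nonatomic space, the limiting normal cone of a set of selections contains the convex hull of the pointwise limiting cone (Mehlitz and Wachsmuth [14]), and the conditions of Guo and Ye [11] for complementarity constraints use two sets of multipliers. Harder and Wachsmuth [12] obtained one multiplier with values in the pointwise limiting cone for a class of complementarity problems. At second order, convexification can destroy the extra term altogether: $\hat\delta(\xi|\{-1,1\})=-|\xi|$ has no affine minorant.

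This leaves two questions.

(i) Is there, for nonconvex $Q(t)$, one integrable multiplier that satisfies the second-order inequality with the pointwise integrand $\hat\delta$?

(ii) What must be required of the critical direction?

Section 2 proves a minimax theorem for the selections of a nonconvex measurable map (Theorem 2.3). As in [12], the desired multiplier is found in a convex set containing the multipliers of simpler problems. The new point is that the value of the extra term is retained, exactly and in integral form.

In section 3, Theorem 3.1 answers (i) affirmatively under either of two regularity hypotheses, for directions satisfying the bounds $(C_2)$ and $(C_3)$. It contains [16, Theorem 3.1], and it follows from a statement that applies to variations of any order (Theorem 3.2). Concerning (ii), Example 3.1 shows that the bound in $(C_3)$ cannot be dropped. It also shows that $\delta^*$ cannot take the place of $\hat\delta$. Section 4 treats control problems whose mixed constraints are metrically regular in the control. Only necessary conditions are considered.

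## 2. A minimax theorem for measurable set-valued maps

We write $\langle\varphi,v\rangle:=\int_\Omega\langle\varphi(t),v(t)\rangle\,d\mu(t)$ for functions, $r'$ for the exponent conjugate to $r$, and $\sigma_r(S)$ for the set of selections of $S$ in $L^r_m$. The closed ball of radius $\rho$ about $0$ in $\mathbb R^m$ is $B_\rho$. Standard facts on measurable selections [3], [17, Chapter 14] are used freely.

For a nonempty closed set $S\subset\mathbb R^m$, put

$$
\nu(S):=\inf\{\rho\ge0\mid \langle\zeta,v\rangle\ge-\rho|\zeta|\ \text{ for all } v\in S,\ \zeta\in\widehat N(v|S)\}.
$$

If $\nu(S)<\infty$, then $\hat\delta(\xi|S)\ge-\nu(S)|\xi|$ and $\hat\delta(0|S)=0$. For $a\in\mathbb R^m$ and $\tau>0$, the definitions give

$$
\begin{aligned}
\hat\delta(\xi|S+a)&=\hat\delta(\xi|S)+\langle\xi,a\rangle, &\nu(S+a)&\le\nu(S)+|a|,\\
\hat\delta(\tau\xi|S/\tau)&=\hat\delta(\xi|S), &\nu(S/\tau)&=\nu(S)/\tau .
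\end{aligned}\tag{2.1}
$$

*Remark 2.1.* If $v$ is a point of $S$ nearest to $0$, then $-v\in\widehat N(v|S)$. Hence $\operatorname{dist}(0,S)\le\nu(S)$. On the other hand, $\nu(S)\le\rho$ whenever $S$ is a union of convex sets each of which meets $B_\rho$. Indeed, if the segment $[v,a]$ lies in $S$ and $\zeta\in\widehat N(v|S)$, then $\langle\zeta,v\rangle\ge\langle\zeta,a\rangle$. In particular, $\nu(S)=\operatorname{dist}(0,S)$ for convex $S$, and $\nu(a+C)\le|a|$ for every closed cone $C$.

If $S$ is a measurable closed-valued map, then so is $t\mapsto\operatorname{gph}N(\cdot|S(t))$ [17, Theorem 14.26]. The epigraph of $\hat\delta(\cdot|S(t))$ is the closure of the set of points $(\zeta,\langle\zeta,v\rangle+s)$, where $(v,\zeta)$ lies in this graph and $s\ge0$. Therefore $t\mapsto\hat\delta(\varphi(t)|S(t))$ is measurable for every measurable $\varphi$.

In the next two lemmas, $\mu(\Omega)=1$ and $M\subset L^1_m$ is nonempty, convex and weakly compact. By the Dunford–Pettis theorem, $M$ is uniformly integrable. Let $C>0$ bound the $L^1$ norms of its elements, and define

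$$
\Theta(\varphi):=\int_\Omega\sqrt{1+|\varphi|^2}\,d\mu,\qquad
\Phi(w):=\max_{\varphi\in M}\big[\langle\varphi,w\rangle-\Theta(\varphi)\big]\quad(w\in L^\infty_m).
$$

Since $\Theta$ is strictly convex and weakly lower semicontinuous, the maximum is attained at a unique point $\varphi_w$. The function $\Phi$ is Lipschitz with constant $C$.

**LEMMA 2.1.** *For every $\beta>0$ there is $s(\beta)>0$ such that, for all $w,h\in L^\infty_m$ with $\|h\|_\infty\le s(\beta)$,*

$$
\|\varphi_{w+h}-\varphi_w\|_1\le\beta,\qquad \Phi(w+h)\le\Phi(w)+\langle\varphi_w,h\rangle+\beta\|h\|_\infty .\tag{2.2}
$$

*Proof.* By uniform integrability there is $R$ such that, for all $\varphi,\varphi'\in M$, the integral of $|\varphi-\varphi'|$ over $A:=\{|\varphi|>R\}\cup\{|\varphi'|>R\}$ is at most $\beta/2$. If $\|\varphi-\varphi'\|_1\ge\beta$, it follows that $\int_{\Omega\setminus A}|\varphi-\varphi'|^2d\mu\ge\beta^2/4$. On $B_R$, the Hessian of $\sqrt{1+|\cdot|^2}$ is at least $(1+R^2)^{-3/2}$ times the identity. Hence, for such a pair,

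$$
\Theta\Big(\frac{\varphi+\varphi'}2\Big)\le\frac{\Theta(\varphi)+\Theta(\varphi')}2-\gamma,\qquad\gamma:=\frac{\beta^2}{32(1+R^2)^{3/2}} .
$$

Taking $\varphi'=\varphi_w$ and using the convexity of $M$, we get

$$
\langle\varphi,w\rangle-\Theta(\varphi)\le\Phi(w)-2\gamma\qquad\text{if }\varphi\in M,\ \|\varphi-\varphi_w\|_1\ge\beta .
$$

For $\varphi=\varphi_{w+h}$, the left-hand side is at least $\Phi(w)-2C\|h\|_\infty$. This proves the first inequality with $s(\beta):=\gamma/(2C)$. The second follows from $\Phi(w+h)\le\Phi(w)+\langle\varphi_{w+h},h\rangle$. $\square$

The next lemma supplies strong convergence. It adapts to weakly compact subsets of $L^1$ the category argument of Ekeland and Lebourg [7] for perturbed minimization problems.

**LEMMA 2.2.** *Let $\Phi$ be bounded below on a nonempty set $D\subset L^\infty_m$, and put $\pi(u):=\inf_{w\in D}\Phi(w+u)$. Then there are $u\in L^\infty_m$ and $\varphi\in M$ such that $\|\varphi_{w_k+u}-\varphi\|_1\to0$ whenever $w_k\in D$ and $\Phi(w_k+u)\to\pi(u)$.*

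*Proof.* The function $\pi$ is finite and Lipschitz with constant $C$. With diameters taken in $L^1_m$, define

$$
W(u,\varepsilon):=\{\varphi_{w+u}\mid w\in D,\ \Phi(w+u)<\pi(u)+\varepsilon\},\qquad
\omega(u):=\inf_{\varepsilon>0}\operatorname{diam}W(u,\varepsilon).
$$

It suffices to find $u$ with $\omega(u)=0$, for then the closures of the sets $W(u,\varepsilon)$ shrink to one point of $M$. By Baire's theorem, it is enough to show that $\{\omega<\beta\}$ is open and dense for every $\beta>0$.

If $\|u'-u\|_\infty\le\min\{s(\beta'),\varepsilon/(4C)\}$, then by (2.2) each point of $W(u',\varepsilon/2)$ is within $\beta'$ of $W(u,\varepsilon)$. Thus $\omega$ is upper semicontinuous, which gives openness.

Suppose that $\omega\ge\beta$ on a closed ball $U$ with center $u_0$ and radius $\alpha>0$. Choose $R>0$ with $\int_{\{|\varphi|>R\}}|\varphi|\,d\mu\le\beta/16$ for all $\varphi\in M$, and put

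$$
\kappa:=\frac{4R^2}{\alpha\beta},\qquad P(u):=\pi(u)+\kappa\|u-u_0\|_2^2 .
$$

For $u\in U$ we have

$$
\pi(u_0)-\pi(u)\le\max_{\varphi\in M}\langle\varphi,u_0-u\rangle\le R\|u-u_0\|_2+\frac{\alpha\beta}{16}.
$$

Consequently,

$$
P(u)\ge\pi(u_0)-\frac{R^2}{4\kappa}-\frac{\alpha\beta}{16}=P(u_0)-\frac{\alpha\beta}8\qquad(u\in U).\tag{2.3}
$$

Take an integer $N$ so large that $s:=\alpha/N$ satisfies $s\le s(\beta/8)$ and $\kappa s<\beta/8$. Given $u\in U$, pick $\varphi,\varphi'\in W(u,\beta s/16)$ with $\|\varphi-\varphi'\|_1>7\beta/8$. Then pick $h$ with $\|h\|_\infty\le s$ and $\langle\varphi-\varphi',h\rangle\le-7\beta s/8$. By (2.2),

$$
\pi(u+h)+\pi(u-h)\le2\pi(u)+\frac{\beta s}8-\frac{7\beta s}8+\frac{\beta s}4=2\pi(u)-\frac{\beta s}2 .
$$

By the parallelogram law, the value of $P$ at one of the points $u\pm h$ is at most
$$P(u)-\beta s/4+\kappa s^2<P(u)-\beta s/8.$$
Starting at $u_0$, we can make $N$ such steps without leaving $U$. The final point violates (2.3). $\square$

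**THEOREM 2.3.** *Let $1\le r\le\infty$. Let $S$ be a measurable map with nonempty closed values in $\mathbb R^m$ such that $\nu(S(t))\le\rho(t)$ a.e. for some $\rho\in L^r$. Let $M\subset\mathbb R\times L^{r'}_m$ be convex, and compact when $L^{r'}_m$ carries the weak topology induced by $L^r_m$. Assume that*

$$
\text{for every } v\in\sigma_r(S)\text{ there is }(c,\varphi)\in M\text{ with } c\ge\langle\varphi,v\rangle .\tag{2.4}
$$

*Then there is $(c,\varphi)\in M$ such that $t\mapsto\hat\delta(\varphi(t)|S(t))$ is integrable and*

$$
c\ge\int_\Omega\hat\delta(\varphi(t)|S(t))\,d\mu(t).\tag{2.5}
$$

*Proof.* After dividing $\mu$ and $c$ by $\mu(\Omega)$, we may assume that $\mu(\Omega)=1$. We may also assume that $\rho\ge1$. Replace $S$ by $S/\rho$ and each $(c,\varphi)\in M$ by $(c,\rho\varphi)$. By (2.1), this reduces the proof to the case $r=\infty$, $\rho=1$, with $M$ weakly compact in $\mathbb R\times L^1_m$. By Remark 2.1, $\sigma_\infty(S)$ is nonempty, and hence so is $M$.

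Regard real numbers as constant functions, and apply the two lemmas in dimension $m+1$ to

$$
M':=\{(c,-\varphi)\mid(c,\varphi)\in M\},\qquad D:=\{(\tau,\tau v)\mid\tau\in[1,\infty),\ v\in\sigma_\infty(S)\}.
$$

The set $D$ is closed in $L^\infty_{m+1}$. By (2.4), $\Phi\ge-\sup_{M'}\Theta$ on $D$. Let $u$ and $(c,-\varphi)\in M'$ be given by Lemma 2.2. We prove (2.5) for this pair.

Choose $w_k^0\in D$ with $\Phi(w_k^0+u)<\pi(u)+1/k$, and put $\ell_k:=1+\|w_k^0\|_\infty$ and $\beta_k:=1/(k\ell_k)$. Ekeland's variational principle gives $w_k\in D$ such that $\|w_k-w_k^0\|_\infty\le\ell_k$, $\Phi(w_k+u)\le\Phi(w_k^0+u)$, and

$$
\Phi(w+u)\ge\Phi(w_k+u)-\beta_k\|w-w_k\|_\infty\qquad(w\in D).
$$

In particular,

$$
\beta_k(1+\|w_k\|_\infty)\le2/k .\tag{2.6}
$$

Write $w_k=(\tau_k,\tau_ka_k)$, and let $(c_k,-\varphi_k)$ be the maximizer in the definition of $\Phi(w_k+u)$. By Lemma 2.2, $c_k\to c$ and $\|\varphi_k-\varphi\|_1\to0$. Put $s_k:=\min\{s(\beta_k),1/k\}$. By (2.2),

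$$
\langle(c_k,-\varphi_k),w-w_k\rangle\ge-2\beta_k\|w-w_k\|_\infty\qquad(w\in D,\ \|w-w_k\|_\infty\le s_k).\tag{2.7}
$$

We use (2.7) twice. The choice $w=(1+s)w_k$ with small $s>0$, together with (2.6) and $\tau_k\ge1$, gives

$$
\langle\varphi_k,a_k\rangle\le c_k+4/k .\tag{2.8}
$$

The choice $w=(\tau_k,\tau_kv)$ gives, with $\alpha_k:=s_k/\tau_k$,

$$
\langle\varphi_k,v-a_k\rangle\le2\beta_k\alpha_k\qquad(v\in\sigma_\infty(S),\ \|v-a_k\|_\infty\le\alpha_k).\tag{2.9}
$$

Next we convert (2.9) into pointwise normality. Let $S_k(t):=S(t)\cap(a_k(t)+B_{\alpha_k})$ and

$$
\Delta_k(t):=\max_{v\in S_k(t)}\langle\varphi_k(t),v-a_k(t)\rangle\ge0 .
$$

Inserting a measurable maximizer in (2.9), we obtain $\|\Delta_k\|_1\le2\beta_k\alpha_k$. Where $\Delta_k(t)=0$, put $v_k(t):=a_k(t)$. Elsewhere, let $v_k(t)$ be a measurably chosen maximizer over $S_k(t)$ of

$$
v\mapsto\langle\varphi_k(t),v-a_k(t)\rangle-2\Delta_k(t)\alpha_k^{-2}|v-a_k(t)|^2 .
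$$

When $\Delta_k(t)>0$, this function vanishes at $a_k(t)$ and is negative at the points of $S_k(t)$ with $|v-a_k(t)|=\alpha_k$. So in both cases $v_k(t)$ is a local maximizer of this function on $S(t)$. Therefore

$$
\xi_k(t):=\varphi_k(t)-4\Delta_k(t)\alpha_k^{-2}\big(v_k(t)-a_k(t)\big)\in\widehat N(v_k(t)|S(t)),
\qquad\|\xi_k-\varphi_k\|_1\le8\beta_k .
$$

Thus $\xi_k\to\varphi$ in $L^1_m$. Since $\|v_k-a_k\|_\infty\le1/k$ and $\|v_k\|_\infty\le1+\|w_k\|_\infty$, inequality (2.6) yields

$$
|\langle\xi_k,v_k\rangle-\langle\varphi_k,a_k\rangle|\le8\beta_k\|v_k\|_\infty+C/k\le(16+C)/k .
$$

By (2.8), $\limsup_k\langle\xi_k,v_k\rangle\le c$.

Finally, pass to a subsequence with $\xi_k\to\varphi$ a.e. By the definition of $\hat\delta$,
$$\hat\delta(\varphi(t)|S(t))\le\liminf_k\langle\xi_k(t),v_k(t)\rangle\quad\text{a.e.}$$
The functions $\langle\xi_k(t),v_k(t)\rangle+|\xi_k(t)|$ are nonnegative because $\nu(S(t))\le1$. Fatou's lemma now gives

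$$
0\le\int_\Omega\big[\hat\delta(\varphi(t)|S(t))+|\varphi(t)|\big]\,d\mu(t)\le c+\|\varphi\|_1 ,
$$

which proves the integrability and (2.5). $\square$

*Remark 2.2.* For convex $S(t)$, Theorem 2.3 is the usual minimax theorem combined with the integral formula for the support function of $\sigma_r(S)$. In the nonconvex case, removing the perturbations $\Theta$ and $u$ by a limit process would bring back weak convergence. The variable $\tau\ge1$ avoids that step: it yields (2.8), in which neither perturbation appears.

## 3. Applications to optimum problems

Let $\hat z$ be a local solution of $(\mathcal P)$, and normalize $F_0$ so that $F_0(\hat z)=0$. Put

$$
I:=\{i\in\{0,\dots,p\}\mid F_i(\hat z)=0\},\qquad x:=G(\hat z),\qquad\mathbf Q:=\sigma_\infty(Q).
$$

Throughout, the functions $F_i$ are Lipschitz near $\hat z$, and $G$ and $E$ are strictly Fréchet differentiable at $\hat z$. All derivatives are taken at $\hat z$, and $F_i^\circ(w)$ is Clarke's directional derivative in the direction $w$.

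A sequence is *$\Pi$-null* if it is bounded in $L^\infty$ and tends to $0$ in $L^1$. The *hypertangent cone* $\mathbf T$ is the set of those $e\in L^\infty_m$ for which there is $\delta>0$ with

$$
q+s(e+u)\in\mathbf Q\quad\text{whenever } q\in\mathbf Q,\ \|q-x\|_\infty\le\delta,\ \|u\|_\infty\le\delta,\ 0\le s\le\delta .\tag{3.1}
$$

It is an open convex cone, possibly empty.

- The point $\hat z$ is *regular of type $\infty$* if the following hold.

  $(R_1)$ The cone $\mathbf T$ is nonempty and $E'$ has closed range.

  $(R_2)$ For every $\Pi$-null sequence $(u_j,u_j')$ in $L^\infty_m\times L^\infty_n$, there are $w_j\in Z$ such that $G'w_j-u_j\in\operatorname{cl}\mathbf T$, $H'w_j=u_j'$, $K'w_j\to0$ weakly, and $\limsup_jF_i^\circ(w_j)\le0$ for $i\in I$.

- The point $\hat z$ is *regular of type $r$*, where $1\le r<\infty$, if there is $\kappa>0$ such that, for all $z$ near $\hat z$,

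$$
\max_{0\le i\le p}F_i(z)+\kappa\Big(\big\|\operatorname{dist}(g(\cdot,z),Q(\cdot))\big\|_r+\|H(z)\|_r+\|K(z)\|\Big)\ge0 .\tag{3.2}
$$

Let $\hat z$ be regular of type $r\in[1,\infty]$. For $y\in Z$, put $d:=G'y$ and $\mathcal T(t):=T^2(x(t),d(t)|Q(t))$. The map $\mathcal T$ has closed values. Its graph is measurable, since the defining limit may be taken along rational $\varepsilon$. As $\mu$ is complete, $\mathcal T$ is measurable.

- The direction $y$ is *critical* if there are $\rho\in L^r$ and $\varepsilon_0>0$ such that the following hold.

  $(C_1)$ $F_i^\circ(y)\le0$ for $i\in I$, and $E'y=0$.

  $(C_2)$ $\operatorname{dist}(x(t)+\varepsilon d(t),Q(t))\le\varepsilon^2\rho(t)$ for a.e. $t$ and all $0<\varepsilon<\varepsilon_0$.

  $(C_3)$ $\mathcal T(t)\ne\emptyset$ and $\nu(\mathcal T(t))\le\rho(t)$ for a.e. $t$.

- The direction $y$ is *regular* if the numbers
$$F_i''(y):=\limsup_{\varepsilon\to0+}2\varepsilon^{-2}\big[F_i(\hat z+\varepsilon y)-\varepsilon F_i^\circ(y)\big]\qquad(i\in I)$$
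are finite and, for $L=G,H,K$, the following limit exists in norm:
$$L''(y):=\lim_{\varepsilon\to0+}2\varepsilon^{-2}\big[L(\hat z+\varepsilon y)-L(\hat z)-\varepsilon L'y\big].$$

- A *multiplier* is a nonzero element $\Lambda=(\lambda,\varphi,\psi,y^*)$ of $\mathbb R_+^I\times L^{r'}_m\times L^{r'}_n\times Y^*$ such that

$$
\sum_{i\in I}\lambda_iF_i^\circ(w)+\langle\varphi,G'w\rangle+\langle\psi,H'w\rangle+\langle y^*,K'w\rangle\ge0\qquad(w\in Z).\tag{3.3}
$$

A bound like $(C_2)$ is used for control constraints in [9]. By Remark 2.1, $(C_3)$ holds if $\mathcal T(t)$ is a nonempty union of convex sets that meet $B_{\rho(t)}$, for instance a cone with vertex in that ball. We can now state the main result.

**THEOREM 3.1.** *Let $\hat z$ be a local solution of $(\mathcal P)$ that is regular of type $r\in[1,\infty]$. For every regular critical direction $y$, there is a multiplier $(\lambda,\varphi,\psi,y^*)$ such that*

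$$
\lambda_iF_i^\circ(y)=0\quad(i\in I),\qquad\langle\varphi(t),d(t)\rangle=0\quad\text{a.e.},\tag{3.4}
$$

*the function $t\mapsto\hat\delta(\varphi(t)|\mathcal T(t))$ is integrable, and*

$$
\sum_{i\in I}\lambda_iF_i''(y)+\langle\varphi,G''(y)\rangle+\langle\psi,H''(y)\rangle+\langle y^*,K''(y)\rangle
\ge2\int_\Omega\hat\delta(\varphi(t)|\mathcal T(t))\,d\mu(t).\tag{3.5}
$$

*Moreover, $\varphi(t)\in N(x(t)|Q(t))$ for almost every $t$ at which $Q(t)$ is convex or is parabolically derivable at $(x(t),d(t))$.*

*Remark 3.1.* Theorem 3.1 contains [16, Theorem 3.1]. There, the sets $Q(t)$ are convex and $\operatorname{int}\mathbf Q\neq\emptyset$. In addition, there are a map $A:L^\infty_m\to Z$ and a bounded linear operator $B:L^\infty_n\to Z$ with the following properties:

- $H'B=\mathrm{Id}$, $H'\circ A=0$, and $G'A(u)-u\in\overline{\operatorname{cone}}(\mathbf Q-x)$ for all $u$;
- $G'B$ preserves $\Pi$-null sequences;
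- along $\Pi$-null sequences, $F_i^\circ\circ A$ and $F_i^\circ\circ B$ tend to $0$, while $K'\circ A$ and $K'B$ tend weakly to $0$;
- $K'(\ker H')$ is closed.

By convexity, $\operatorname{int}\mathbf Q-x\subset\mathbf T$, so $\overline{\operatorname{cone}}(\mathbf Q-x)\subset\operatorname{cl}\mathbf T$. The range of $E'$ is the closed set $\{(u',k)\mid k-K'Bu'\in K'(\ker H')\}$. Condition $(R_2)$ holds with $w_j:=A(u_j-G'Bu_j')+Bu_j'$. Thus $\hat z$ is regular of type $\infty$.

A critical direction of [16] satisfies $(C_1)$. By [16, Theorem 2.5], it admits $v\in L^\infty_m$ with $x+\varepsilon d+\varepsilon^2v\in\mathbf Q$ for all small $\varepsilon>0$. Since $\mathcal T(t)$ is convex and contains $v(t)$, conditions $(C_2)$ and $(C_3)$ hold with $\rho=\|v\|_\infty$. Finally, $\mathcal V(t)\subset\mathcal T(t)$ and $\hat\delta(\cdot|\mathcal T(t))=\delta^*(\cdot|\mathcal T(t))$. Hence the right-hand side of (3.5) is at least (1.1).

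For finite $r$, the theorem also covers convex sets without interior, and directions for which $\rho$ is unbounded.

We derive Theorem 3.1 from a statement about arbitrary approximating sequences.

**THEOREM 3.2.** *Let $\hat z$ be a local solution of $(\mathcal P)$ that is regular of type $r\in[1,\infty]$. Let $z_k\to\hat z$, $\eta_k\to0+$, $a\in\mathbb R^I$, $b=(b_1,b_2)\in L^\infty_n\times Y$, and $\rho\in L^r$ satisfy*

$$
\limsup_k\frac{F_i(z_k)}{\eta_k}\le a_i\ \ (i\in I),\qquad\frac{E(z_k)}{\eta_k}\to b,\qquad
\operatorname{dist}(g(t,z_k),Q(t))\le\eta_k\rho(t)\ \text{ a.e.}
$$

*Let $S$ be a measurable map with nonempty closed values such that, for a.e. $t$, we have $\nu(S(t))\le\rho(t)$ and*

$$
\operatorname{dist}(g(t,z_k)+\eta_kv,Q(t))=o(\eta_k)\qquad\text{for all } v\in S(t).\tag{3.6}
$$

*Then there is a multiplier $\Lambda=(\lambda,\varphi,\psi,y^*)$ for which $t\mapsto\hat\delta(\varphi(t)|S(t))$ is integrable and*

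$$
c(\Lambda):=\sum_{i\in I}\lambda_ia_i+\langle\psi,b_1\rangle+\langle y^*,b_2\rangle\ge\int_\Omega\hat\delta(\varphi(t)|S(t))\,d\mu(t).
$$

*Proof.* Denote the left-hand side of (3.3) by $\mathcal L(\Lambda,w)$. Apart from one degenerate case, we construct a convex weak* compact set $\mathcal M$ of multipliers such that
$$M:=\{(c(\Lambda),\varphi)\mid\Lambda\in\mathcal M\}$$
satisfies (2.4). Theorem 2.3 then gives the assertion. We shall use the fact that

$$
c(\Lambda)-\langle\varphi,v\rangle+\mathcal L(\Lambda,w)\ge0\qquad\text{for all } w\in Z\tag{3.7}
$$

implies both $c(\Lambda)\ge\langle\varphi,v\rangle$ and (3.3), because $\mathcal L$ is positively homogeneous in $w$.

*The case $r<\infty$.* Let $\mathcal K$ be the convex weak* compact set of all $(\lambda,\varphi,\psi,y^*)$ with $\lambda\ge0$, $\sum\lambda_i=1$, and $\|\varphi\|_{r'},\|\psi\|_{r'},\|y^*\|\le\kappa$. Let $\mathcal M$ consist of the elements of $\mathcal K$ that satisfy (3.3).

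Fix $v\in\sigma_r(S)$. The functions $\eta_k^{-1}\operatorname{dist}(g(t,z_k)+\eta_kv(t),Q(t))$ are bounded by $\rho+|v|$ and tend to $0$ a.e. Hence they tend to $0$ in $L^r$. Insert $z=z_k+\eta_kw$ in (3.2), divide by $\eta_k$, and let $k\to\infty$. Strict differentiability and the definition of $F_i^\circ$ give

$$
\max_{i\in I}\big(a_i+F_i^\circ(w)\big)+\kappa\big(\|G'w-v\|_r+\|b_1+H'w\|_r+\|b_2+K'w\|\big)\ge0 .
$$

The left-hand side is the maximum over $\Lambda\in\mathcal K$ of the expression in (3.7). That expression is convex in $w$, and affine and weak* continuous in $\Lambda$. By Fan's minimax theorem [8], one $\Lambda\in\mathcal K$ satisfies (3.7). This proves (2.4).

*The case $r=\infty$.* We first allow $\varphi$ and $\psi$ to be arbitrary elements of the duals of $L^\infty_m$ and $L^\infty_n$. Suppose that $\lambda\ge0$, that (3.3) holds, and that $\varphi\le0$ on $\mathbf T$. The argument of [16] shows that $\varphi$ and $\psi$ are then integrable functions. Indeed, inserting the vectors $w_j$ of $(R_2)$ in (3.3) gives
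$$\liminf_j\big(\langle\varphi,u_j\rangle+\langle\psi,u_j'\rangle\big)\ge0$$
for every $\Pi$-null sequence. Changing signs, we see that the limit is $0$. The set functions defined by $\varphi$ and $\psi$ are therefore countably additive, and the Radon–Nikodym theorem applies.

If $E'$ is not onto, choose $(\psi,y^*)\ne0$ annihilating its closed range, with the sign that makes $\langle(\psi,y^*),b\rangle\ge0$. Then $\Lambda=(0,0,\psi,y^*)$ has the required properties.

Assume now that $E'$ is onto, and fix $e$ and $\delta$ as in (3.1). Let $\mathcal M$ be the set of all $\Lambda$ satisfying (3.3) and

$$
\lambda\ge0,\qquad\varphi\le0\ \text{ on }\mathbf T,\qquad\sum_{i\in I}\lambda_i-\langle\varphi,e\rangle=1 .
$$

The second condition gives $-\langle\varphi,e\rangle\ge\delta\|\varphi\|$, so $\lambda$ and $\varphi$ are bounded on $\mathcal M$. By (3.3) and the open mapping theorem, so is $(\psi,y^*)$. Thus $\mathcal M$ is convex and weak* compact. The components $\varphi,\psi$ of its elements are integrable, and on $L^1$ the weak* topology of $(L^\infty)^*$ is the weak topology. Hence $M$ is weakly compact in $\mathbb R\times L^1_m$.

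It remains to verify (2.4). Let $v\in\sigma_\infty(S)$ and $R>\|\rho\|_\infty/\delta$. The point $G(z_k)$ is within $\eta_k\|\rho\|_\infty$ of $\mathbf Q$, so (3.1) gives $G(z_k)+\eta_kRe\in\mathbf Q$ for large $k$. By Egorov's theorem, (3.6) holds for $v(t)$ uniformly outside a set $\Omega_0$ of arbitrarily small measure. Put $\tilde v:=v$ outside $\Omega_0$ and $\tilde v:=Re$ on $\Omega_0$. Then there are $q_k\in\mathbf Q$ with $q_k=G(z_k)+\eta_k\tilde v+o(\eta_k)$ in $L^\infty_m$.

We claim that no $w\in Z$ satisfies

$$
a_i+F_i^\circ(w)<0\ \ (i\in I),\qquad G'w-\tilde v\in\mathbf T,\qquad b+E'w=0 .\tag{3.8}
$$

Otherwise $E(z_k+\eta_kw)=o(\eta_k)$, and Lyusternik's theorem gives points $z_k'=z_k+\eta_kw+o(\eta_k)$ with $E(z_k')=0$. For large $k$ we then have
$$G(z_k')=q_k+\eta_k\big(G'w-\tilde v+o(1)\big)\in\mathbf Q,\qquad F_i(z_k')<0\quad(i=0,\dots,p).$$
This contradicts the optimality of $\hat z$.

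Consider the set of all $(\alpha,u)\in\mathbb R^I\times L^\infty_m$ such that, for some $w$ with $b+E'w=0$,
$$\alpha_i>a_i+F_i^\circ(w)\ \ (i\in I),\qquad u\in G'w-\tilde v-\mathbf T .$$
It is nonempty, open and convex, and by the claim it does not contain $0$. Separation yields $(\lambda,\varphi)\ne0$ with $\lambda\ge0$, $\varphi\le0$ on $\mathbf T$, and

$$
J(w):=\sum_{i\in I}\lambda_i\big(a_i+F_i^\circ(w)\big)+\langle\varphi,G'w-\tilde v\rangle\ge0\qquad\text{whenever } b+E'w=0 .
$$

The convex function $b'\mapsto\inf\{J(w)\mid b+E'w=b'\}$ is nonnegative at $0$. By the open mapping theorem, it is bounded above near $0$. It therefore has a subgradient $-(\psi,y^*)$ at $0$, and this gives (3.7) with $\tilde v$ in place of $v$. After normalization, we obtain $\Lambda\in\mathcal M$ with $c(\Lambda)\ge\langle\varphi,\tilde v\rangle$.

By uniform integrability, $\langle\varphi,\tilde v-v\rangle\to0$ uniformly on $\mathcal M$ as $\mu(\Omega_0)\to0$. Hence $\max_{(c,\varphi)\in M}(c-\langle\varphi,v\rangle)\ge0$, which is (2.4). $\square$

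*Proof of Theorem 3.1.* Take $\varepsilon_k\to0+$ and put

$$
z_k:=\hat z+\varepsilon_ky,\quad\eta_k:=\varepsilon_k^2,\quad a_i:=\tfrac12F_i''(y),\quad b:=\tfrac12\big(H''(y),K''(y)\big),\quad S(t):=\mathcal T(t)-\tfrac12G''(y)(t).
$$

By $(C_1)$–$(C_3)$ and (2.1), the hypotheses of Theorem 3.2 hold once $\rho$ is increased by a constant. By (2.1) again, its conclusion is (3.5).

Since $\hat\delta(\varphi(t)|\mathcal T(t))$ is finite a.e., $\varphi(t)$ is a limit of regular normals to $\mathcal T(t)$. The substitution $\varepsilon\mapsto\varepsilon+s\varepsilon^2$ shows that $\mathcal T(t)+\mathbb Rd(t)=\mathcal T(t)$. So these normals are orthogonal to $d(t)$, which gives the second part of (3.4). The first part follows from (3.3) with $w=y$.

If $Q(t)$ is parabolically derivable at $(x(t),d(t))$, every normal to $\mathcal T(t)$ lies in the closed cone $N(x(t)|Q(t))$, by [10, Lemma 3]. If $Q(t)$ is convex, taking convex combinations with weights $1-\varepsilon^2$ and $\varepsilon^2$ gives $\mathcal T(t)+Q(t)-x(t)\subset\mathcal T(t)$, and the same conclusion follows. $\square$

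*Remark 3.2.* Theorem 3.2 gives conditions of order $N$ when it is applied with $\eta_k=\varepsilon_k^N$ along a curve satisfying its hypotheses. It also shows that $\mathcal T$ may be replaced, in both $(C_3)$ and (3.5), by any measurable map whose values are closed subsets of $\mathcal T(t)$.

The next example shows that the integrability of the bound in $(C_3)$ is needed, even when $x+\varepsilon d\in\mathbf Q$ for all $\varepsilon$.

*Example 3.1.* Let $\Omega:=(-\frac12,\frac12)\setminus\{0\}$ with Lebesgue measure. For $q\in\mathbb R^2$, let $V(q):=q_1q_2/|q|$, with $V(0):=0$. For $0<t<\frac12$, put
$$V_t(q):=V(q)+t|q|,\qquad V_{-t}(q):=-V(q).$$
With $b:=(1,1)$ and $\omega_t(s):=\min\{s^2/|t|,|t|\}$, define

$$
f_t(s,a):=V_t(a+\omega_t(s)b)-V_t(\omega_t(s)b),\qquad Q(t):=\operatorname{epi}f_t\subset\mathbb R^4 .
$$

The functions $f_t$ have a common Lipschitz constant $L$. Let $Z$ consist of the triples $z=(s,a,u)\in\mathbb R\times L^\infty_2\times L^\infty_1$ with $a$ even. We minimize $F_0(z):=s^2+\int_\Omega u\,dt$ subject to $(s,a(t),u(t))\in Q(t)$ a.e.

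For $t>0$ we have
$$f_t(s,a)+f_{-t}(s,a)\ge-\sqrt2\,t\,\omega_t(s)\ge-\sqrt2\,s^2 .$$
Hence $s^2+\int_\Omega f_t(s,a(t))\,dt\ge0$ on $Z$. So $\hat z=0$ is a solution, and (3.2) holds for every finite $r$. The point is also regular of type $\infty$: we have $(0,0,1)\in\mathbf T$, and for a $\Pi$-null sequence $(\alpha_j,\beta_j)\in L^\infty_3\times L^\infty_1$, condition $(R_2)$ holds with $w_j:=(0,0,\beta_j+L|\alpha_j|)$.

The direction $y=(1,0,0)$ is regular and satisfies $(C_1)$. It satisfies $(C_2)$ with $\rho=0$, because $f_t(s,0)=0$. By the homogeneity of $V_t$,

$$
\mathcal T(t)=\mathbb R\times\big(\operatorname{epi}V_t-|t|^{-1}(b,V_t(b))\big).
$$

Thus $\nu(\mathcal T(t))\le2/|t|$, by Remark 2.1. We show that, nevertheless, *the positive part of $\hat\delta(\varphi(t)|\mathcal T(t))$ is not integrable for any multiplier*. The right-hand side of (3.5) is then always $+\infty$ or undefined.

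Each $V_t$ is even and takes a negative value, so $\operatorname{epi}V_t$ has no nonzero regular normal at its vertex. Its other regular normals are the nonnegative multiples of $(\theta,-1)$ with $\theta\in\Gamma_t:=\{\nabla V_t(q)\mid|q|=1\}$.

By (3.3), a multiplier has the form $\varphi(t)=(\alpha(t),\theta(t),-\lambda_0)$ with $\theta$ odd. We may assume that the integrand in (3.5) is finite a.e. Then $\alpha=0$ and $\theta(t)\in\lambda_0\Gamma_t$. Since the multiplier is nonzero, we can take $\lambda_0=1$, and we get

$$
\hat\delta(\varphi(t)|\mathcal T(t))=\frac{V_t(b)-\langle\theta(t),b\rangle}{|t|}.\tag{3.9}
$$

For a.e. $t>0$, we have $\theta(t)\in\Gamma_t\cap(-\Gamma_{-t})$. The set $-\Gamma_{-t}$ is the astroid $\Psi(\theta):=|\theta_1|^{2/3}+|\theta_2|^{2/3}=1$, while $\Gamma_t$ consists of the points

$$
\gamma(\beta,t):=(\sin^3\beta+t\cos\beta,\ \cos^3\beta+t\sin\beta).
$$

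We have $\Psi(\gamma(\beta,0))=1$ for all $\beta$. If $\sin\beta_0\cos\beta_0\ne0$, then $\Psi\circ\gamma$ is $C^1$ near $(\beta_0,0)$, and its $t$-derivative at that point is $2/(3\sin\beta_0\cos\beta_0)\ne0$. So $\Psi(\gamma(\beta,t))\neq1$ for $(\beta,t)$ near $(\beta_0,0)$ with $t>0$.

Therefore, as $t\to0+$, the common points of the two curves accumulate only at the cusps $(\pm1,0)$ and $(0,\pm1)$. There $\langle\theta,b\rangle=\pm1$, whereas $V(b)=1/\sqrt2$. Hence $\chi(t):=V(b)-\langle\theta(t),b\rangle$ satisfies $|\chi(t)|\ge1/4$ for almost all small $t>0$. The values of (3.9) at $t$ and $-t$ are $\chi(t)/t+\sqrt2$ and $-\chi(t)/t$. One of them is at least $1/(4t)$, which proves the assertion.

In the same problem, $y=0$ is regular and critical, with $\mathcal T(t)=\mathbb R\times\operatorname{epi}V_t$. The support function of this set is $+\infty$ at every nonzero vector, and every multiplier has $\varphi\ne0$. So Theorem 3.1 becomes false if $\hat\delta$ is replaced by $\delta^*$, even for a nonatomic measure.

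## 4. Control problems with mixed constraints

We finish with a pointwise criterion for (3.2). On $\Omega=[0,1]$, consider the problem

$$
\text{Minimize }\ell_0(X(1))\ \text{ subject to }\ 
\begin{cases}\ell_i(X(1))\le0\ \ (i=1,\dots,p),\quad X(0)=X^0,\\ \dot X=f(t,X,u),\quad g(t,X,u)\in Q(t)\quad\text{a.e.},\end{cases}
$$

where $z=(X,u)\in Z:=W^{1,\infty}([0,1],\mathbb R^n)\times L^\infty_l$. The functions $\ell_i$ are $C^2$. The functions $f$ and $g$ are measurable in $t$ and $C^2$ in $(X,u)$. On bounded sets, they and their first two derivatives are bounded, and continuous in $(X,u)$ uniformly in $t$.

This is $(\mathcal P)$ with $H(z):=f(\cdot,X,u)-\dot X$ and $K(z):=X(0)-X^0$. Every direction is regular.

**COROLLARY 4.1.** *Let $\hat z=(\hat X,\hat u)$ be a local solution, and put $U(t,X):=\{u\mid g(t,X,u)\in Q(t)\}$. Assume that there are $\kappa,\delta>0$ such that, for a.e. $t$ and all $(X,u)$ within $\delta$ of $\hat z(t)$,*

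$$
\operatorname{dist}(u,U(t,X))\le\kappa\operatorname{dist}(g(t,X,u),Q(t)).\tag{4.1}
$$

*Then $\hat z$ is regular of type $1$. If $y=(y_1,y_2)\in Z$ satisfies $(C_1)$–$(C_3)$ with $\rho\in L^1$, then there are $\lambda\in\mathbb R^I_+$ with $\sum\lambda_i=1$, $\varphi\in L^\infty_m$, and a Lipschitz function $\psi$ with the following properties. Put $\ell:=\sum\lambda_i\ell_i$ and $\mathcal H:=\langle\psi,f\rangle+\langle\varphi,g\rangle$. Then, along $\hat z$,*

$$
-\dot\psi=\mathcal H_X,\qquad\mathcal H_u=0,\qquad\psi(1)=\nabla\ell(\hat X(1)),
$$

$$
\ell''(\hat X(1))[y_1(1),y_1(1)]+\int_0^1\mathcal H''(t)[y(t),y(t)]\,dt\ge2\int_0^1\hat\delta(\varphi(t)|\mathcal T(t))\,dt,
$$

*where $\mathcal H''$ is the Hessian in $(X,u)$. The remaining assertions of Theorem 3.1 hold as well.*

*Proof.* We use an iteration of Filippov's type. Let $z=(X,u)$ be close to $\hat z$, and let $P$ be the sum of the three norms in (3.2) with $r=1$. Below, $C$ denotes constants independent of $z$ and $j$.

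Put $u_0:=u$. Let $X_j$ solve the initial value problem with control $u_j$, and let $u_{j+1}(t)$ be a measurably chosen point of $U(t,X_j(t))$ nearest to $u_j(t)$. Write $\Delta_j:=|u_{j+1}-u_j|$. By Gronwall's inequality and (4.1),

$$
\|X_0-X\|_\infty\le CP,\qquad\|\Delta_0\|_1\le CP,\qquad\|\Delta_0\|_\infty\le C\|z-\hat z\| .
$$

For $j\ge1$ we have $g(t,X_{j-1}(t),u_j(t))\in Q(t)$. Hence

$$
\Delta_j(t)\le C|X_j(t)-X_{j-1}(t)|\le C\int_0^t\Delta_{j-1}(s)\,ds,
$$

and so $\|\Delta_j\|_\infty\le C^j\|\Delta_0\|_1/(j-1)!$.

If $z$ is close enough to $\hat z$, these estimates show inductively that the iterates stay in the region where (4.1) holds. They converge uniformly to a pair $\bar z=(\bar X,\bar u)$ with

$$
E(\bar z)=0,\qquad G(\bar z)\in\mathbf Q,\qquad\|\bar z-\hat z\|\le C\|z-\hat z\|,\qquad\|\bar X-X\|_\infty\le CP .
$$

By the optimality of $\hat z$, we have $\max_iF_i(\bar z)\ge0$. Therefore $\max_iF_i(z)\ge-CP$, which is (3.2).

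Now apply Theorem 3.1, whose proof for $r=1$ gives $\sum\lambda_i=1$. As the data are smooth, (3.3) is an equality. Variations of $u$ give $\mathcal H_u=0$. Variations of $X$ and the du Bois-Reymond lemma give the adjoint equation and its end condition. The second-order inequality is (3.5). $\square$
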